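# The exact number of points needed to detect a checkerboard from ranks

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how many points are needed to detect a $K\times K$ checkerboard of contrast $\rho$ when only the ranks of the two variables are observed. There is a sharp threshold at $n=\lambda_c(\rho)K$, where $\lambda_c$ solves an explicit equation, $\lambda_c(1)\approx4.08$, and $\lambda_c(\rho)\sim\sqrt{15}/\rho$ at low contrast. Below it, no rank test is consistent and no code gains more than $O_P(1)$ nats. Above it, a single code, which knows neither $K$ nor $\rho$, gains a number of nats proportional to $n$. On both sides, counts of short cycles in the ranks come arbitrarily close to the best possible power, in linear time after sorting. In contrast, two-part data grid codes prefer independence to the true grid until $n$ is nearly of order $K^{3/2}$.

## 1 Introduction

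Data grid models (Boullé, 2012) detect dependence between two numerical variables by compressing their ranks. Boullé (2018) asks whether better codes would reveal patterns from fewer points, and proposes a hierarchical code for the cell counts. His hardest examples are a noisy $10\times10$ checkerboard and a noiseless $25\times25$ one. The data grid method barely finds them with 1000 points, and he reports that with fewer points they cannot be told from noise. This leaves open whether the limit comes from the code or from the data.

Existing theory does not settle the matter. Efficiency results for rank methods concern a fixed pattern or a fixed parametric family (Hoff et al., 2014; Shi et al., 2022; Baringhaus and Grübel, 2026). Minimax results allow fine patterns, but give orders of magnitude over whole classes, such as $K/\rho^2$ points for $K\times K$ tables (Diakonikolas and Kane, 2016; see Berrett et al., 2021, for densities). The difficulty is that, with a few points per interval, the ranks say almost nothing about where the true boundaries lie. The likelihood is then a sum over exponentially many placements of the grid.

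In this paper, we solve the checkerboard problem asymptotically, for every contrast. We find the threshold, the limiting likelihood ratio below it, and the order of the compression gain above it. To our knowledge, no exact threshold was known for detecting a fine pattern from ranks.

The threshold is of the type found by Kesten and Stigum (1966), which also governs two-community block models (Decelle et al., 2011; Massoulié, 2014; Mossel et al., 2015). Wan and Xu (2026) obtain a threshold of this type in another detection model. We borrow three ideas:

- matching cycle counts with a second moment (Robinson and Wormald, 1994; Janson, 1995; Mossel et al., 2015);
- revealing a small fraction of hidden labels (Kanade et al., 2016; Abbe et al., 2021);
- decomposing rank statistics under the symmetric group (Diaconis, 1988; Even-Zohar, 2020).

Block model theorems do not apply here, because the hidden variables are continuous phases that follow non-reversible random walks. The main new steps are a reduction of the lower bound to one inequality on these walks, and a proof of that inequality all the way to the threshold.

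Section 2 recalls rank codes. Section 3 treats general periodic patterns. Section 4 gives the checkerboard threshold and compares it with two-part codes, and Section 5 concludes. Proofs are in the appendices.

## 2 Codes for rank data

### 2.1 Compression gain

A sample of $n$ points defines a permutation $\pi$, which maps the $X$-rank of each point to its $Y$-rank. Under independence, $\pi$ has the uniform law $U$. The order in which the points are listed carries no information, so we identify a code with a distribution $Q$ on permutations. Its *gain* over the null model is $\log(Q(\pi)/U(\pi))$, in nats. By Markov's inequality, a gain of $g$ or more has probability at most $e^{-g}$ under independence.

### 2.2 Two-part data grid codes

The null model spends $2\log n!$ on the two rank vectors. A grid with cell counts $n_{ij}$ and margins $n_{i.},n_{.j}$ spends

$$\Lambda+\log n!-\sum_{i,j}\log n_{ij}!+\sum_i\log n_{i.}!+\sum_j\log n_{.j}!\,, \tag{1}$$

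where $\Lambda$ is the cost of the table of counts. We omit the cost of the grid dimensions, which only favors the null model. Call the code *symmetric* if $\Lambda$ is invariant under permutations of the cells and the sum of $e^{-\Lambda}$ over tables of given dimensions is bounded by a constant. The enumerative and hierarchical codes of Boullé (2018) are symmetric.

## 3 Periodic patterns and rank cycles

### 3.1 The model

A *profile* is a measurable function $s:\mathbb R\to[-1,1]$ with $s(u+1)=-s(u)$. For even $K$ and $0<\rho\le1$, consider the density

$$1+\rho\,s(Kx)\,s(Ky),\qquad (x,y)\in[0,1]^2. \tag{2}$$

Its marginals are uniform. The checkerboard is $s(u)=(-1)^{\lfloor u\rfloor}$. Unless stated otherwise, $n=\lfloor\lambda K\rfloor$, with $s,\rho,\lambda$ fixed and $K\to\infty$. We write $P$ for the law of $\pi$, and $L_n=P/U$.

The *phase* of a coordinate $x$ is $Kx$ modulo 2. The *stationary walk* $(u_i)$ on $\mathbb R/2\mathbb Z$ has a uniform starting point and independent exponential steps of mean $1/\lambda$. It describes the phases of points with consecutive ranks. Set

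$$r(j)=r(-j)=E[s(u_0)s(u_j)],\qquad S=S(\lambda)=\sum_{j\ne0}r(j)^2. \tag{3}$$

A Fourier expansion gives $|r(j)|\le(1+\pi^2/\lambda^2)^{-|j|/2}$, so $S$ is finite.

### 3.2 Cycles

A *cycle* consists of $2k$ distinct points $p_1,\dots,p_{2k}$, $k\ge1$, joined by the $X$-pairs $\{p_{2i-1},p_{2i}\}$ and the $Y$-pairs $\{p_{2i},p_{2i+1}\}$, where $p_{2k+1}=p_1$. Its *lags* $(j_1,l_1,\dots,j_k,l_k)$ are the successive differences of $X$-ranks along $X$-pairs and of $Y$-ranks along $Y$-pairs.

A cycle can be read from each of its $2k$ points, starting with the $X$-pair. Its *type* $\tau$ is the set of lag sequences obtained in this way. Let $N_\tau$ be the number of cycles of type $\tau$, and put

$$m_\tau=\frac{|\tau|}{2k},\qquad \delta_\tau=\rho^{2k}\prod_{i=1}^k r(j_i)r(l_i).$$

Summing over lag sequences gives

$$\sum_\tau m_\tau\delta_\tau^2=\sum_{k\ge1}\frac{(\rho^2S)^{2k}}{2k}. \tag{4}$$

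Let $\mathcal C_M$ be the set of types with $k\le M$ and all lags at most $M$ in absolute value. For fixed $M$, these cycles can be counted in time $O(n)$ from the ranks, by following every lag sequence from every point.

**Theorem 1.** *For fixed $M$, the counts $(N_\tau)_{\tau\in\mathcal C_M}$ converge in law to independent Poisson variables, with means $m_\tau$ under $U$ and $m_\tau(1+\delta_\tau)$ under $P$.*

*Proof.* See Appendix A. □

Each type of cycle thus carries a bounded amount of evidence. The total (4) is infinite exactly when $\rho^2S\ge1$.

### 3.3 Above the threshold

Let $Q_n$ give weight $1/2$ to $U$, and spread the remaining weight equally over the rank laws of (2) with $K\in\{2,4,\dots,2n^2\}$ and $\rho\in\{1/n,2/n,\dots,1\}$. This code never loses more than $\log2$ against the null model.

**Theorem 2.** *For every profile:*

*(a) If $\rho^2S\ge1$, then for every $\alpha>0$ there are an $M$ and a test based on $(N_\tau)_{\tau\in\mathcal C_M}$ whose two error probabilities are eventually below $\alpha$.*

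*(b) If $\rho^2S>1$, there is a $c>0$ such that, for large $n$, the code $Q_n$ gains at least $cn$ with probability at least $1-e^{-cn}$.*

*Proof.* See Appendix A. □

The order in (b) is optimal, since $L_n\le2^n$.

### 3.4 Below the threshold

Let $(u_i)$ and $(u_i')$ be independent stationary walks. The lower bound rests on the following condition: there are $\sigma\in(0,1)$ and $C<\infty$ such that

$$E\prod_{i=1}^m\big(1+\rho y\,s(u_i)s(u'_i)\big)\le C(1+\sigma y^2)^{m/2}\qquad\text{for all } m\ge1,\ 0\le y\le1. \tag{5}$$

Define the cycle likelihood ratio

$$W_M=\prod_{\tau\in\mathcal C_M}(1+\delta_\tau)^{N_\tau}e^{-m_\tau\delta_\tau}.$$

**Theorem 3.** *Assume $\rho^2S<1$ and (5).*

*(a) Every rank test of level $\alpha$ has asymptotic power at most $(1-\rho^4S^2)^{-1/4}\sqrt\alpha$. In particular, every sequence of codes satisfies*

$$\limsup P(\text{gain}\ge g)\le(1-\rho^4S^2)^{-1/4}e^{-g/2}.$$

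*(b) For every $\eta>0$, there are $M$ and $B$ with $\limsup E_U|L_n-\min(W_M,B)|\le\eta$. The laws $P$ and $U$ are mutually contiguous.*

*Proof.* See Appendix B. □

By (b), short cycles asymptotically contain all the evidence that the ranks hold against independence.

## 4 Application to checkerboards

### 4.1 The exact threshold

**Theorem 4.** *For the checkerboard, with $\varepsilon=\pi^2/\lambda^2$,*

$$S(\lambda)=\frac{256}{\pi^4}\sum_{k,l\ge1\text{ odd}}\frac1{\big(\varepsilon k^2l^2+(k-l)^2\big)\big(\varepsilon k^2l^2+(k+l)^2\big)}. \tag{6}$$

*For $0<\rho\le1$, let $\lambda_c(\rho)$ be the unique solution of $\rho^2S(\lambda)=1$. Condition (5) holds for every $\lambda<\lambda_c(\rho)$. Consequently:*

- *a rank test with both errors tending to zero exists if and only if $\lambda\ge\lambda_c(\rho)$;*
- *the best compression gain is $O_P(1)$ for $\lambda<\lambda_c(\rho)$, and of order $n$ for $\lambda>\lambda_c(\rho)$;*
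- *for every $\lambda$, linear-time cycle tests come arbitrarily close to the asymptotic power of the best rank test of a given level.*

*Proof.* See Appendix C. □

Numerically, $\lambda_c(1)\approx4.08$ and $\lambda_c(1/2)\approx7.84$. For large $\lambda$, the diagonal terms dominate (6) and give $S\sim\lambda^2/15$. Hence

$$\lambda_c(\rho)\sim\sqrt{15}/\rho\qquad(\rho\to0).$$

A faint checkerboard therefore costs of order $K/\rho$ points, against $K/\rho^2$ for a worst-case table of the same contrast.

### 4.2 Comparison with two-part codes

The *true grid* groups the points according to the $K$ stripes on each axis, with empty stripes discarded.

**Theorem 5.** *Let $n\ge K$ and $n=o(K^{3/2}/\sqrt{\log K})$. For every symmetric two-part code and every contrast, the true grid of the checkerboard has a longer code length than the null model, with probability tending to one.*

*Proof.* See Appendix D. □

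Thus no symmetric code for the cell counts, however deep its hierarchy, makes the true grid win near the threshold. The shortfall in sample size is a factor of nearly $\sqrt K$.

### 4.3 Discussion

The two checkerboards of Boullé (2018) have $(K,\rho)=(10,1/2)$ and $(25,1)$. For them, $\lambda_cK$ is about 78 and 102, against the 1000 points used there. These figures are only indicative, since our results are asymptotic and are stated for even $K$.

The cycle tests run in linear time, but the constant grows quickly with $M$. We make no claim about the cost of computing $Q_n$.

For the sinusoidal profile $s(u)=\sin\pi u$, Theorem 2 applies with $S=1/(\varepsilon(4+\varepsilon))$. We have proved the matching condition (5) only for the checkerboard.

## 5 Conclusion

Detecting a checkerboard from ranks undergoes a phase transition at an explicit number of points per interval. Below it, the obstacle is the data, and no code can remove it. Above it, the ranks can be compressed at a linear rate, long before a symmetric two-part code can afford the true grid. Two questions remain: which other profiles satisfy (5), and whether a fast code achieves a linear gain down to the threshold.

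## A Proofs of Theorems 1 and 2

### A.1 Theorem 1

We compute factorial moments under $P$. The case of $U$ is $\rho=0$.

Fix a tuple of distinct cycles on $v$ labelled points. Let $c_X$ and $c_Y$ be the numbers of components formed by its $X$-pairs and by its $Y$-pairs. The density is at most 2, and the probability that a strip of width $w$ contains at most $M$ other points decays exponentially in $nw$. So the lags are realized with probability $O(n^{c_X+c_Y-2v})$, and the expected number of such tuples is $O(n^{c_X+c_Y-v})$.

Every component has at least two points. This expectation therefore tends to zero unless every point has a single $X$-partner and a single $Y$-partner, that is, unless the cycles are disjoint.

For disjoint cycles, describe each pair by its lower coordinate and its gap $g/K$. The strip between its two points has mass $g/K$, and strips of different directions meet in mass $O(K^{-2})$. The numbers of other points in the strips are thus asymptotically independent Poisson variables with means $\lambda g$.

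A pair with lag $j$ then contributes a factor $1/n$, times an integral against the Gamma density $\lambda e^{-\lambda g}(\lambda g)^{|j|-1}/(|j|-1)!$ and a uniform phase. The exponential bound above justifies dominated convergence. The factors $1/n$ cancel the number of labellings.

It remains to average $\prod_p(1+\rho s(Kx_p)s(Ky_p))$ over each cycle. Expand this product over subsets of points. A subset containing exactly one point of some pair contributes zero, since $s$ has mean zero. Only the empty set and the whole cycle remain, and they give $1+\delta_\tau$. Each cycle has $2k$ readings, so the factorial moments converge to those stated. □

### A.2 Theorem 2(a)

Let $v_M=\sum_{\mathcal C_M}m_\tau\delta_\tau^2$. In the Poisson limit, the statistic $\sum_{\mathcal C_M}\delta_\tau(N_\tau-m_\tau)$ has mean 0 and variance $v_M$ under $U$. Under $P$, it has mean $v_M$ and variance at most $2v_M$. Thresholding at $v_M/2$ gives errors at most $8/v_M$, and $v_M\to\infty$ by (4). □

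### A.3 Theorem 2(b)

We first show that $D(P\|U)\ge cn$, and then prove concentration.

**Revealing a few signs.** Call the first $m_0=\lfloor\beta K\rfloor$ sample points *seeds*, where $\beta>0$ is small. Give each seed two random signs, with conditional means $s(KX)$ and $s(KY)$. The collection $\Xi$ of these signs has entropy at most $\beta K\log4$.

Point $m+1$ falls into one of $m+1$ slots on each axis. Let $D_m$ be the mean divergence of this pair of slots from the uniform law, given $\Xi$ and the ranks of the first $m$ points among themselves. The chain rule for entropy gives

$$D(P\|U)\ge\sum_{m<n}D_m-\beta K\log4. \tag{7}$$

Truncating and normalizing $r$ gives a finitely supported unit vector $(w_j)_{j\ne0}$ with $\kappa:=\rho\sum_jw_jr(j)>1$. By continuity, there is a $\lambda_1<\lambda$ such that $\kappa\ge\kappa_0>1$ for all rates in $[\lambda_1,\lambda]$. Let $m/K$ tend to such a rate $\lambda'$.

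**Scores.** Among the first $m$ points, let $A_0(p)$ and $B_0(p)$ be $m/m_0$ times the two signs of $p$ if $p$ is a seed, and zero otherwise. Set

$$A_{k+1}(p)=\kappa^{-1}\sum_jw_jB_k(p_j),\qquad B_{k+1}(p)=\kappa^{-1}\sum_jw_jA_k(p^j).$$

Here $p_j$ and $p^j$ are the points at $X$-lag $j$ and $Y$-lag $j$ from $p$, and missing points contribute zero. The same formulas define $A_{k+1}$ on $X$-slots and $B_{k+1}$ on $Y$-slots.

To any fixed depth, the neighborhood of a sample point converges to the following tree.

- The two phases of the root have density proportional to $1+\rho s(u)s(v)$.
- Its $X$-neighbors form a Poisson process of rate $\lambda'$ around $u$.
- A neighbor with $X$-phase $u'$ independently receives a $Y$-phase with density $(1+\rho s(u')s(\cdot))/2$, and then its own Poisson process of $Y$-neighbors.
- The construction continues with alternating axes, and likewise from the $Y$-neighbors of the root. Each neighbor is a seed with probability $\beta/\lambda'$.

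Indeed, the exploration examines $O_P(1)$ strips of width $O_P(1/K)$. The other coordinate of each new point lies in a uniformly chosen period, so the exploration meets itself with vanishing probability. For the same reason, two independently chosen points have independent limiting trees. Shifting all phases by 1 and reversing all signs preserves the law of the tree, so the scores are symmetric.

In the tree, let $e_k=E[A_ks(u)]=E[B_ks(v)]$. Given the $X$-phases $u_j$ of the neighbors, the $B_k(p_j)$ are independent with means $\rho e_ks(u_j)$. Hence

$$e_{k+1}=e_k=e_0=E\,s(u)^2>0,\qquad EA_{k+1}^2\le\kappa_0^{-2}\big(EA_k^2+\|w\|_1^2\big).$$

For $k$ large enough, $EA_k^2\le C_0$, where $C_0$ does not depend on $\beta$ or $\lambda'$. Clip $A_k$ and $B_k$ at $\pm2C_0/e_0$, and rescale them to functions $f,g$ with values in $[-1,1]$. Then $E[fs(u)]=E[gs(v)]\ge c_0:=e_0^2/(4C_0)$.

At the slots of point $m+1$, the limit of $E[fg]$ is $\rho E[fs(u)]E[gs(v)]\ge\rho c_0^2$. At independent uniform slots, it is zero. Pinsker's inequality gives $\liminf D_m\ge\rho^2c_0^4/2$. By (7) and Fatou's lemma, letting $\beta\to0$,

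$$\liminf D(P\|U)/K\ge(\lambda-\lambda_1)\rho^2c_0^4/2>0.$$

**Concentration.** Let $L^\circ(\pi)=E\prod_{i\le n}(1+\rho s(u_i)s(v_{\pi(i)}))$, where $(u_i)$ and $(v_i)$ are now the points of two independent Poisson processes of rate $\lambda$ on $[0,\infty)$. Conditioning both to have $n$ points in $[0,K]$ gives $L_n$. Hence $L_n\le CnL^\circ$, and $E_P\log L^\circ\ge2c_1n$ for some $c_1>0$.

The transition density of the phases is bounded above and below. Integrating out the two phases of a point therefore shows that deleting it changes $\log L^\circ$ by $O(1)$. McDiarmid's inequality gives $P(\log L^\circ<c_1n)\le e^{-c_2n}$.

Let $\mathsf e_k$ be the $k$th elementary symmetric polynomial in $s(u_1),\dots,s(u_n)$. Then $E_UL^\circ=\sum_k\rho^k(E\mathsf e_k)^2/\binom nk$. Let $N$ count those $u_i$, $i\le n$, that lie in the same period as $u_n$. Given these points, the earlier ones form an independent uniform sample from whole periods. So $|E\mathsf e_k|\le E\binom Nk$, and $E_UL^\circ\le(E2^N)^2=O(1)$. It follows that

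$$P(L_n<e^{c_1n/2})\le P(L^\circ<e^{c_1n})+e^{c_1n/2}\,U(L^\circ\ge e^{c_1n})\le e^{-c_2n}+Ce^{-c_1n/2}.$$

Finally, the density (2) with contrast $\rho'=\lfloor n\rho\rfloor/n$ is at least $\rho'/\rho$ times the true one. Therefore $Q_n\ge c_3n^{-3}P$, which completes the proof. □

## B Proof of Theorem 3

Sort $n$ independent uniform points of $[0,K]$. Give the $i$th point, at position $u$, a random sign $a_i$ with mean $s(u)$. With $b$ an independent copy of $a$,

$$L_n(\pi)=E\prod_i(1+\rho a_ib_{\pi(i)}).$$

The number $|a|$ of plus signs has the binomial law $\nu_q=\binom nq2^{-n}$. Fix $A$, and call $q$ *central* if $|q-n/2|\le A\sqrt n$. Define $\tilde L\le L_n$ by restricting the expectation to central $|a|$ and $|b|$. Weighting by the product and averaging over $\pi$ leaves each of these two counts binomial. Chebyshev's inequality thus gives

$$E_U(L_n-\tilde L)\le1/(2A^2). \tag{8}$$

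We shall prove that, for every $A$,

$$\limsup E_U\tilde L^2\le(1-\rho^4S^2)^{-1/2}. \tag{9}$$

### B.1 Decomposition under the symmetric group

We use the following standard facts (Diaconis, 1988; Filmus, 2016).

- The functions on the slice $\{|a|=q\}$ split into irreducible representations $V_j$, $0\le j\le\min(q,n-q)$, of dimensions $d_j=\binom nj-\binom n{j-1}$. The same holds for homogeneous multilinear polynomials of degree $q$.
- The copy of $V_j$ in degree $j$ is spanned by the products $\chi=\prod_{i\le j}(a_{k_i}-a_{l_i})$ with distinct indices. Its restriction to a slice is the copy of $V_j$ on that slice.
- The projection kernel of $V_j$ on a slice is $\sqrt{d_j}\,\omega_j(\sum_ia_ia_i')$. Here $\omega_j$ is the orthonormal polynomial of degree $j$ for the overlap of two independent uniform elements of the slice.

Let $f$ be the density of $a$ with respect to the uniform law on $\{\pm1\}^n$, set to zero outside the central slices. Let $T_x$ multiply polynomials of degree $k$ by $x^k$; its kernel is $\prod_i(1+xa_ia_i')$. Then $\tilde L(\pi)=\langle f,T_\rho\,\pi f\rangle$.

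Let $f_j$ be the component of $f$ of type $V_j$. It has no terms of degree below $j$, so $\|T_\rho f_j\|\le\rho^j\|f_j\|$. Schur orthogonality gives

$$E_U\tilde L^2\le\sum_{j\le n/2}\frac{\rho^{2j}\|f_j\|^4}{d_j},\qquad \|f_j\|^2=\sum_{q\text{ central}}\nu_qH_{j,q}, \tag{10}$$

where $H_{j,q}$ is the squared norm of $f_j$ under the uniform law on slice $q$.

Let $E_q$ refer to two independent copies $a,a'$, both conditioned on $|a|=|a'|=q$. Put $z_i=a_ia_i'$. Then $H_{j,q}=\sqrt{d_j}\,E_q\omega_j(\sum z_i)$.

By Schur's lemma, multiplying a polynomial in the span of the $\chi$ by the indicator of slice $q$ multiplies its squared norm by a constant. Evaluating on a single $\chi$ shows that this constant is $\beta_{j,q}=\binom{n-2j}{q-j}2^{2j-n}$. We have $\nu_q^2E_q\prod(1+xz_i)=\langle f1_q,T_xf1_q\rangle$. Keeping only the span of the $\chi$ in this positive form yields, for $x>0$,

$$H_{j,q}\le x^{-j}\,\frac{\nu_q}{\beta_{j,q}}\,E_q\prod_{i\le n}(1+xz_i). \tag{11}$$

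For central $q$, binomial estimates give $\nu_q/\beta_{j,q}=O(1)$ if $j\le n/4$. They give $\nu_q/\beta_{j,q}\le e^{O(\sqrt n)}$ for all $j\le\min(q,n-q)$.

### B.2 Removing the conditioning

Take a Poisson process of rate $\lambda$ on $[0,\infty)$, with signs as above. Condition it on having $q$ plus signs and $n-q$ minus signs in $[0,K]$. This event has probability at least $c/n$, and under it the first $n$ signs have the law of $a$ given $|a|=q$. The first phase has a bounded density, so (5) implies

$$E_q\prod_{i\le n}(1+\rho yz_i)\le Cn^2(1+\sigma y^2)^{n/2},\qquad0\le y\le1. \tag{12}$$

For small $y$, we must remove the factor $n^2$. Fix $\eta>0$ and let $m\le(1-\eta)n$. The conditional law of the first $m$ signed points has a density $\varphi$ with respect to their unconditioned law. This density is the probability of the two remaining Poisson counts, divided by the probability of the conditioning event.

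A Poisson probability at the value $k$ is at most $(2\pi k)^{-1/2}$. So $\varphi\le C/\eta$ whenever both remaining counts exceed $\eta n/4$. By Poisson tail bounds, this fails with conditional probability at most $e^{-cn}$.

Since $e^{\theta z_i}=\cosh\theta\,(1+z_i\tanh\theta)$, and the stationary sequence $(z_i)$ is symmetric, (5) now gives, for $|\theta|$ small,

$$E_q\exp\Big(\theta\sum_{i\le m}z_i\Big)\le C_\eta\exp\big((1+\sigma/\rho^2)\,m\theta^2/2\big). \tag{13}$$

Condition (5) is invariant under time reversal, so (13) also holds for the last $m$ signs. Split the whole sum at $\lfloor(1-\eta)n\rfloor$ and apply Hölder's inequality. This gives (13) for the whole sum, with $m$ replaced by about $n(\sqrt{1-\eta}+\sqrt\eta)^2$. Taking $\eta$ small, for any $\sigma'\in(\sigma,1)$ there is a $y_0>0$ such that

$$E_q\prod_{i\le n}(1+\rho yz_i)\le C(1+\sigma'y^2)^{n/2},\qquad0\le y\le y_0. \tag{14}$$

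We also need the limit law of $Z=n^{-1/2}\sum_{i\le n}z_i$ under $E_q$. Pass to a subsequence along which $(q-n/2)/\sqrt n$ converges, and take $m=\lfloor(1-\eta)n\rfloor$. By the local limit theorem for Poisson variables, $\varphi$ is, up to $o_P(1)$, a bounded continuous function of two standardized sums: the position of the $m$th point, and $\sum_{i\le m}a_i$.

The phase chain satisfies Doeblin's condition. So these sums for both copies, together with $\sum_{i\le m}z_i$, obey a joint central limit theorem. The last sum has asymptotic variance $(1+S)m$. It is asymptotically uncorrelated with the others, because in stationarity $z_i$ has mean zero given either copy. Weighting by $\varphi\varphi'$ therefore leaves its limit unchanged.

By (13), the remaining $n-m$ terms of $Z$ have second moment $O(\eta)$, with a constant independent of $\eta$. Thus $Z$ converges to $N(0,1+S)$, uniformly in central $q$. By (13) again, all its moments converge.

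### B.3 Summation

In (11), take $x=\rho y$ with $y^2=j/(n-j)\le1$. Then

$$y^{-2j}(1+\sigma'y^2)^n=\frac{n^n}{j^j(n-j)^{n-j}}\Big(1-\frac{(1-\sigma')j}n\Big)^n\le3\sqrt j\binom nje^{-(1-\sigma')j}.$$

Also, $d_j=\binom nj\frac{n-2j+1}{n-j+1}$. By (12), the terms of (10) with $j\ge n^{2/3}$ have sum $o(1)$. By (14), the term of index $1\le j<n^{2/3}$ is at most $C\sqrt j\,e^{-(1-\sigma')j}$. We may therefore take limits term by term.

For uniform elements of a central slice, the moments of $Z$ tend to those of $N(0,1)$. As a polynomial in $Z$, $\omega_j$ thus tends to the normalized Hermite polynomial. The mean of that polynomial under $N(0,1+S)$ is zero for odd $j$, and its squared mean is $\binom{2k}k4^{-k}S^{2k}$ for $j=2k$. Hence

$$\limsup E_U\tilde L^2\le\sum_{k\ge0}\binom{2k}k4^{-k}(\rho^2S)^{2k}=(1-\rho^4S^2)^{-1/2}.$$

This is (9). Part (a) follows from (8) and the Cauchy–Schwarz inequality, letting $A\to\infty$.

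For (b), let $W_M^*$ be $W_M$ evaluated at the limiting null Poisson counts. By (4), this is an $L^2$-bounded martingale, whose limit $W$ satisfies $EW=1$ and $EW^2=(1-\rho^4S^2)^{-1/2}$. Since $\inf_\tau\delta_\tau>-1$, Kakutani's theorem gives $W>0$ almost surely. Expanding the square and using Theorem 1, (8) and (9),

$$\limsup E_U\big(\tilde L-\min(W_M,B)\big)^2\le EW^2-E\min(W_M^*,B)^2+B/A^2.$$

Choose $M$, then $B$, then $A$ large. This proves the approximation, and shows that $L_n$ converges in law to $W$ under $U$. Le Cam's first lemma gives mutual contiguity. □

## C Proof of Theorem 4

### C.1 The formula for $S$

Rescale the phases to angles, and choose the origin so that $s(\theta)=\operatorname{sign}\cos\theta$. Put $h=\pi/\lambda=\sqrt\varepsilon$. The transition operator $\mathcal P$ of two independent walks multiplies $e^{i(m\theta+m'\theta')}$ by $1/\zeta$, where

$$\zeta=(1-imh)(1-im'h),\qquad\eta:=\zeta-1=-\varepsilon mm'-ih(m+m').$$

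The squared Fourier coefficients of $s$ are $4/(\pi^2m^2)$ for odd $m\in\mathbb Z$. Let $\mathbb E$ average over independent $m,m'$ with this law. Then $r(j)^2=\mathbb E\,\zeta^{-j}$, so $S=2\,\mathbb E[1/\eta]$. Grouping the four choices of signs gives (6).

By (6), $S$ increases continuously from 0 to $\infty$ with $\lambda$. At $\varepsilon=0.6$, keep the terms with $kl\le5$ and bound the others by $(\varepsilon k^2l^2)^{-2}$. This gives $S<0.995$. Hence $\varepsilon<0.6$ at $\lambda=\lambda_c(\rho)$, for every $\rho\le1$.

### C.2 Reduction to a generating function

For a finite set $I$ of positive integers, let $\hat s(I)=E\prod_{i\in I}s(u_i)$. With $\max\emptyset=0$, put

$$\Psi_\lambda(t,v)=\sum_I\hat s(I)^2\,v^{|I|}(1-t)^{\max I-|I|}.$$

**Lemma 6.** *Let $\varepsilon\le0.6$, $0<t\le0.3$ and $\xi_0=t(2-t)/S(\lambda)$. If $v^2<\xi_0$, then $\Psi_\lambda(t,v)\le(1-v^2/\xi_0)^{-1}$.*

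The lemma implies (5). Indeed, let $p=\lambda/\lambda_c<1$. The walk of rate $\lambda$ is obtained from that of rate $\lambda_c$ by keeping each point with probability $p$. Jensen's inequality, applied to the choice of the kept points, gives

$$\Psi_\lambda(t,v)\le\Psi_{\lambda_c}(pt,pv).$$

Fix $\sigma\in(p,1)$. For $0<y\le1$, set $1-t=(1+\sigma y^2)^{-1/2}$ and $v=\rho y(1-t)$. Then $t<0.3$ and

$$(pv)^2=\frac{p^2\,t(2-t)}{\sigma S(\lambda_c)}\le\frac p\sigma\cdot\frac{pt(2-pt)}{S(\lambda_c)}.$$

The left side of (5) equals $\sum_{I\subseteq\{1,\dots,m\}}\hat s(I)^2(\rho y)^{|I|}$. It is at most

$$(1-t)^{-m}\Psi_\lambda(t,v)\le(1-p/\sigma)^{-1}(1+\sigma y^2)^{m/2}.$$

This is (5), and the three consequences in Theorem 4 follow from Theorems 2 and 3.

### C.3 Proof of Lemma 6

**Separating the constant mode.** Let $Z$ be multiplication by $s(\theta)s(\theta')$, which is unitary. Let $G=\sum_{j\ge1}(1-t)^{j-1}\mathcal P^j$, with multiplier $g=1/(\eta+t)$. Work on the span of the modes with $m,m'$ both even, and let $e$ be the constant function 1. On this space, write

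$$G=t^{-1}ee^*+A,\qquad B=ZGZ.$$

Sets of odd size do not contribute to $\Psi$. For small $\xi=v^2$, therefore,

$$\Psi=\langle e,(1-\xi GB)^{-1}e\rangle=\frac1{1-\xi F(\xi)/t},\qquad F(\xi)=\langle e,B(1-\xi AB)^{-1}e\rangle.$$

We shall show that $F$ is analytic and at most $t/\xi_0$ on $[0,\xi_0]$. The series $\Psi$ has nonnegative coefficients, so by Pringsheim's theorem its radius of convergence is a singular point. The lemma then follows.

Put $u=t/\varepsilon$ and $\bar S=\varepsilon S$. The first terms of (6) give

$$\bar S\ge\frac{256}{\pi^4}\Big(\frac1{4+\varepsilon}+\frac{2\varepsilon}{(4+9\varepsilon)(16+9\varepsilon)}\Big). \tag{15}$$

**Centering $B$.** The eigenvalues of $B$ are the values of $g$ at odd $m,m'$, where $|\zeta|\ge1+\varepsilon$. Set

$$d=(\varepsilon+t)(2+\varepsilon-t),\qquad c=(1-t)/d,\qquad R=(1+\varepsilon)/d.$$

Direct expansion gives

$$R^2-|g-c|^2=\big(|\zeta|^2-(1+\varepsilon)^2\big)|g|^2/d. \tag{16}$$

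So $B_0=B-c$ has norm at most $R$.

Let $\tilde A=(1-\xi cA)^{-1}A$. It vanishes on $e$, and has multiplier $1/(\eta+t-\xi c)$ on the other even modes. By (15), $\xi c\le1.53\,\varepsilon u/(1+u)$ for $0\le\xi\le\xi_0$. If $mm'\ne0$, then $|\zeta|\ge1+4\varepsilon$, and

$$|\eta+t-\xi c|\ge\varepsilon\Big(4+u-\frac{1.53u}{1+u}\Big)\ge3.94\,\varepsilon.$$

If exactly one of $m,m'$ is zero, then $|\operatorname{Im}\eta|\ge2h$. Thus, for any $a\ge\max(0.254,h/2)$, the multiplier of $\varepsilon|\tilde A|$ is at most $a$ everywhere, and at most $0.254$ when $mm'\ne0$.

We have $1-\xi AB=(1-\xi cA)(1-\xi\tilde AB_0)$. Provided that $\xi_0aR<\varepsilon$, it follows that $F$ is analytic on $[0,\xi_0]$ and

$$F(\xi)=\mathbb Eg+\sum_{j\ge1}\xi^j\langle e,B_0(\tilde AB_0)^je\rangle\le\mathbb Eg+\frac{\xi_0D}{1-\xi_0aR/\varepsilon}. \tag{17}$$

Here $D$ is any common upper bound for the squared norms of $|\tilde A|^{1/2}B_0e$ and $|\tilde A|^{1/2}B_0^*e$.

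**Bounding $D$.** Put $p_0=32/\pi^4=0.3285\ldots$ This is the probability of $(m,m')=\pm(1,-1)$, and also that of $\pm(1,1)$.

By (16), $\|B_0e\|^2=\mathbb E|g-c|^2\le R^2-\Delta/d$, for any $\Delta\le\mathbb E[(|\zeta|^2-(1+\varepsilon)^2)|g|^2]$. The choice $\Delta=0$ is always allowed. For fixed $|m|,|m'|$, the average of $|\eta+t|^2$ over signs is $|\zeta|^2-1+t^2$. Also, $|\zeta|^2-1\ge10\varepsilon+9\varepsilon^2$ when $|mm'|>1$. By Jensen's inequality, we may take any

$$\Delta\le(1-2p_0)\,\frac{8(1+\varepsilon)}{10+9\varepsilon+0.09/\varepsilon}. \tag{18}$$

The unit vector $2s(\theta)s(\theta')\sin\theta\sin\theta'$ contains only even modes with $mm'\ne0$. Its inner product with $B_0e$, and with $B_0^*e$, equals

$$\frac4{\pi^2(\varepsilon+t)}\Big(1+\frac{\varepsilon^2-t^2}{(\varepsilon-t)^2+4\varepsilon}\Big).$$

Let $\iota\ge0$ be a lower bound for the bracket. We may take $\iota=1$ if $\varepsilon\ge0.3$, and $\iota=1.07$ if $\varepsilon\ge0.5$. We can then choose

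$$\varepsilon D=a\Big(R^2-\frac\Delta d\Big)-(a-0.254)\frac{16\,\iota^2}{\pi^4(\varepsilon+t)^2}.$$

Define $\mathcal N=(2-t)^2(\varepsilon+t)^2\varepsilon D/(2+\varepsilon)$. Using $\frac{2-t}{2+\varepsilon-t}\le\frac2{2+\varepsilon}$ and $(2-t)^2\ge4(1-t)$, we get

$$\mathcal N\le\frac{4a(1-\Delta)(1+\varepsilon)^2}{(2+\varepsilon)^3}+\frac{4a\Delta(1-t)^2}{(2+\varepsilon)^3}-\frac{0.657\,\iota^2(a-0.254)(1-t)}{2+\varepsilon}. \tag{19}$$

**The available margin.** Since $S=2\,\mathbb E[1/\eta]$,

$$\frac t{\xi_0}-\mathbb Eg=\frac t{2-t}\cdot\frac{2+\varepsilon}{\varepsilon(\varepsilon+t)}\,\gamma,\qquad\text{where}\quad\gamma=\frac{\varepsilon(\varepsilon+t)}{2+\varepsilon}\,\mathbb E\frac{\eta+2}{\eta(\eta+t)}.$$

Let $T=2a(1+\varepsilon)/(2+\varepsilon)$, so that $\xi_0aR/\varepsilon\le\frac u{1+u}\,T/\bar S$. By (17), it suffices to prove that $T<\bar S$ and

$$\mathcal N\le\gamma\,\big(\bar S+u(\bar S-T)\big). \tag{20}$$

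The pairs $\pm(1,-1)$ have $\eta=\varepsilon$ and contribute exactly $p_0$ to $\gamma$. Every pair satisfies $|\eta+t|^2\ge(1-t/2)|\eta|^2$. This is clear for $mm'<0$, and follows from $|\eta|^2\ge4\varepsilon mm'$ for $mm'>0$. So each other pair contributes, in absolute value, at most its probability times $1.085(1+u)\ell_{m,m'}$, where

$$\ell_{m,m'}=\frac{\varepsilon^2|\eta+2|}{(2+\varepsilon)|\eta|^2}=\frac{\varepsilon\sqrt{4+\varepsilon(m-m')^2+\varepsilon^2m^2m'^2}}{(2+\varepsilon)\big((m+m')^2+\varepsilon m^2m'^2\big)}.$$

If $|mm'|\ge5$, then $\varepsilon/|\eta|\le w:=\max\big(1/9,\sqrt{\varepsilon/(16+25\varepsilon)}\big)$. Therefore

$$\gamma\ge p_0-1.085(1+u)\bar\ell, \tag{21}$$

with

$$\bar\ell=p_0\ell_{1,1}+\frac{2p_0}9(\ell_{1,-3}+\ell_{1,3})+\Big(1-\frac{22p_0}9\Big)\frac{w(\varepsilon+2w)}{2+\varepsilon}.$$

**Verification of (20).** Once $a,\Delta,\iota$ are fixed, $T$ and each term of (15), (18), (19) and $\bar\ell$ are monotone in $\varepsilon\in(0,0.6]$. The bound (19) is convex in $t$. After substituting (21), the right side of (20) is concave in $u$. It is therefore enough to evaluate at the endpoints of each range, which gives the following table.

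| $\varepsilon$ | $u\le$ | $a$ | $\Delta$ | $\iota$ | $\bar S\ge$ | $T\le$ | $\bar\ell\le$ | left of (20) $\le$ | right of (20) $\ge$ |
|---|---|---|---|---|---|---|---|---|---|
| $(0,0.3]$ | 6 | 0.274 | 0 | 0 | 0.611 | 0.310 | 0.031 | 0.153 | 0.180 |
| $[0.3,0.5]$ | 1 | 0.354 | 0.27 | 1 | 0.584 | 0.425 | 0.047 | 0.154 | 0.162 |
| $[0.5,0.6]$ | 0.6 | 0.388 | 0.28 | 1.07 | 0.586 | 0.478 | 0.0535 | 0.152 | 0.153 |

Since $t\le0.3$, the only remaining case is $u>6$, which forces $\varepsilon<0.05$. All odd pairs other than $\pm(1,-1)$ then satisfy $|\eta|\ge3\varepsilon$ and $|\eta+t|\ge\varepsilon+t$. Hence

$$\gamma\ge p_0-(1-p_0)\frac{\varepsilon+2/3}{2+\varepsilon}>0.09.$$

With the constants of the first row, the right side of (20) exceeds $0.2$, while $\mathcal N\le0.153$. This proves the lemma and Theorem 4. □

## D Proof of Theorem 5

Since $n\ge K$, the true grid has $I,J\ge cK$ intervals with probability tending to one. Let $G=IJ$, and let $V$ count the pairs of points that share a cell. Then $EV\le n^2/K^2$ and $\sum\log n_{ij}!\le V$. The number $n'$ of occupied cells is at least $n-V$.

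Permuting the cells produces at least $\binom G{n'}$ tables of equal cost. Therefore

$$\Lambda\ge\log\binom G{n'}-O(1)\ge n\log G-\log n!-V\log G-O(1+n^2/G).$$

By (1), the gain of the true grid is at most

$$\log\frac{n!}{I^n\prod_in_{i.}!}+\log\frac{n!}{J^n\prod_jn_{.j}!}+O_P\Big(\frac{n^2\log K}{K^2}\Big).$$

All margins are positive, so Stirling's bounds show that the first two terms sum to at most $-\frac{I+J}2\log2\pi+O(\log n)$. The last term is $o_P(K)$. The gain is thus negative with probability tending to one. □
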